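# When Adaptive Mixing Makes Minimal-Memory Anderson Mixing Diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-AM is a form of Anderson mixing (AM) that stores a single vector pair. Its local convergence theorem assumes a contractive mixing step, whereas in practice the mixing parameter is computed from eigenvalue estimates. We show that the theorem does not extend to this choice. Consider periodic restart with any length $m\ge2$ on strongly convex quadratics of condition number at most $\kappa$. Adaptive Min-AM converges if $\kappa\le(m-1)^2/2$ and can diverge if $\kappa\ge81m^2$, where its worst-case growth factor per cycle is $\Theta(\sqrt\kappa/m)$. Full-memory AM with the same restarts and the same rule always converges. No other function of the same estimates repairs Min-AM. If $\tilde L$ is the largest estimate of one higher order, the rule $c/\tilde L$ converges on all strongly convex quadratics if and only if $0<c\le1$. For general smooth objectives, this leads to a locally convergent Min-AM that needs no spectral bounds.

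## 1 Introduction

Anderson mixing (AM) [1] speeds up a fixed-point iteration by extrapolating from stored iterates and then taking a mixing step. Its cost is governed by the memory size, and its reliability by the mixing parameter $\beta_k$. For optimization, Wei, Bao, Liu and Yang [15] addressed both with Min-AM. The method keeps one recursively modified vector pair and adds a second projection step. On strongly convex quadratics, its intermediate iterates are those of full-memory Type-I AM and of the conjugate gradient (CG) method.

A gap remains between the theory and the practice of Min-AM. Let the Hessian have spectrum in $[\mu,L]$. The local convergence result [15, Theorem 2] requires $\beta_k<2/L$. The recommended implementation instead takes $\beta_k=2/(\tilde\mu+\tilde L)$, with estimates $\tilde\mu,\tilde L$ produced by the iteration. These estimates are close to Ritz values [15, Theorem 3], but the largest Ritz value may be far below $L$.

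In this paper, we determine how far the convergence theory extends to adaptive mixing. The first three contributions below concern strongly convex quadratics and restart length $m\ge2$.

- With periodic restart, full-memory AM always converges under the adaptive rule, while Min-AM can diverge in dimension $m+1$. Min-AM can in fact diverge under *every* rule that uses only the normalized moments of the current cycle and omits the newest one.
- For the rule of [15], the critical condition number is $\Theta(m^2)$, and for $\kappa\ge 81m^2$ the worst-case growth factor per cycle is $\Theta(\sqrt\kappa/m)$. Divergence persists under loose restart safeguards. It occurs on an open set of problems in every dimension above $m$, and with high probability from a Gaussian start on suitable problems.
- With the newest estimate, $\beta_k=c/\tilde L$ is always safe exactly when $c\le1$. In that case every cycle contracts the Euclidean error, with an exponent within a logarithmic factor of the Chebyshev exponent.
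- For general nonlinear optimization, a rule based on two inner products gives local linear convergence at a nondegenerate minimizer. It requires one small change to the restart test.

**Related work.** The closest results are [15, Theorem 6] and those of the sequel [16], which carries the adaptive strategy over to restarted Type-I and Type-II AM. Their bounds contain the factor $\|I-\beta_kA\|_2$. For an adaptive parameter, they therefore guarantee contraction on quadratics only when $m\gtrsim\sqrt\kappa\log\kappa$. We remove the logarithm for Min-AM, show that the remaining order is necessary, and remove the condition altogether for full-memory AM.

Classical AM converges on affine contractions [13]. The counterexamples of Mai and Johansson [10] and of Quartz, Liu and De Sterck [11] rely on nonlinearity. Our examples are quadratic, so they also rule out local convergence.

We use three earlier ideas. Forsythe [7] showed that CG restarted every $m$ steps has two-periodic directions in dimension $m+1$; see [6, 3] for later developments. Raydan [12] and Dai and Liao [5] analyzed the Barzilai–Borwein method [2] by induction over eigencomponents, and Curtis and Guo [4] extended this to Ritz-value step sizes. Hestenes and Stiefel [8] proved that CG decreases the Euclidean error.

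**Notations.** We write $\Delta x_k=x_{k+1}-x_k$ and $\mathcal K_k(A,v)=\operatorname{span}\{v,\dots,A^{k-1}v\}$. The Euclidean norm is $\|\cdot\|$. For a symmetric positive definite (SPD) matrix $A$, $\|v\|_A^2=v^{\mathrm T}Av$. The coordinate vectors are $e_i$. Throughout, $m\ge2$, $n=m+1$ and $\kappa=L/\mu$.

## 2 The restarted Min-AM scheme

Let $r_k=-\nabla f(x_k)$. Except in Section 3.4, the objective is

$$f(x)=\tfrac12x^{\mathrm T}Ax-b^{\mathrm T}x,\qquad x\in\mathbb R^d,\qquad 0\prec\mu I\preceq A\preceq LI,\tag{1}$$

with minimizer $x^*$. We describe one cycle of [15, Algorithm 1], counting iterations from the last restart. Set $x_1=x_0+\beta_0r_0$, $p_1=\Delta x_0$ and $q_1=\Delta r_0$. For $k\ge1$, with $\Gamma_k=p_k^{\mathrm T}r_k/p_k^{\mathrm T}q_k$,

$$x_k^{(1)}=x_k-\Gamma_kp_k,\quad r_k^{(1)}=r_k-\Gamma_kq_k,\qquad\text{(first projection)}\tag{2a}$$

$$x_k^{(2)}=x_k^{(1)}+\beta_kr_k^{(1)},\qquad\text{(mixing)}\tag{2b}$$

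$$x_{k+1}=x_k^{(2)}-\beta_k\frac{q_k^{\mathrm T}r_k^{(1)}}{p_k^{\mathrm T}q_k}\,p_k.\qquad\text{(second projection)}\tag{2c}$$

The stored pair is updated by

$$p_{k+1}=\Delta x_k-\zeta_{k+1}p_k,\quad q_{k+1}=\Delta r_k-\zeta_{k+1}q_k,\quad \zeta_{k+1}=\frac{p_k^{\mathrm T}\Delta r_k}{p_k^{\mathrm T}q_k}.\tag{3}$$

**Restarts.** Given $\tau\in(0,1)$ and $\eta>0$, iteration $k\ge1$ is carried out only if

$$k\le m,\qquad |p_k^{\mathrm T}q_k|\ge\tau|p_1^{\mathrm T}q_1|,\qquad \|r_k\|\le\eta\|r_0\|.\tag{4}$$

Otherwise $x_k$ starts the next cycle. We call the last two tests the *safeguards*, and speak of *periodic restart* when only the first is used. In [15, Remark 9], small $\tau$ and large $\eta$ are advised, and the experiments there take $\tau\le10^{-16}$.

Let $z_0,z_1,\dots$ be the starting points of the cycles. The method stays at $x^*$ if it reaches it. We say that it *diverges* if $\limsup_j\|z_j-x^*\|^{1/j}>1$.

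**Relation to CG.** Starting from $y_0=x_0$ and $g_0=u_0=r_0$, CG computes

$$y_{k+1}=y_k+\alpha_ku_k,\quad g_{k+1}=g_k-\alpha_kAu_k,\quad u_{k+1}=g_{k+1}+\gamma_{k+1}u_k,\tag{5}$$

where $\alpha_k=\|g_k\|^2/\|u_k\|_A^2$ and $\gamma_{k+1}=\|g_{k+1}\|^2/\|g_k\|^2$. We need the following explicit form of [15, Theorem 1], proved in Appendix A.

**Lemma 1.** *For (1) and positive mixing parameters, $p_k=\beta_{k-1}u_{k-1}$ and $q_k=-Ap_k$ whenever this pair is defined. If $p_k\neq0$, then $x_k^{(1)}=y_k$, $r_k^{(1)}=g_k$, and*

$$x_{k+1}=y_k+\beta_ku_k.\tag{6}$$

Thus a full cycle of Min-AM ends at $y_m+\beta_mu_m$. A full cycle of Type-I AM ends at $y_m+\beta_mg_m$. For Type-II AM, $y_m$ and $g_m$ are replaced by the minimal residual iterate and its residual [14], [16, Proposition 4.1].

**Adaptive mixing.** The eigenvalue estimates of [15, Section 3.3] are the eigenvalues of a $k\times k$ tridiagonal matrix $T_k$. By [15, (15)], the extreme ones are

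$$\tilde\mu_k=\min_{0\neq v\in\mathcal K_k(A,r_0)}\frac{\|Av\|^2}{v^{\mathrm T}Av},\qquad \tilde L_k=\max_{0\ne v\in\mathcal K_k(A,r_0)}\frac{\|Av\|^2}{v^{\mathrm T}Av}.\tag{7}$$

The rule proposed there is

$$\beta_k=\frac{2}{\tilde\mu_{k-1}+\tilde L_{k-1}},\qquad k\ge2.\tag{8}$$

It leaves $\beta_0$ and $\beta_1$ open. We take them equal to an input $\beta_{\rm in}>0$ in the first cycle. In later cycles, both are either reset to $\beta_{\rm in}$ or inherited from the previous iteration. By (6), this choice affects $z_j$ only through the safeguards.

## 3 The limits of adaptive mixing

### 3.1 Full memory versus minimal memory

Define the normalized moments of a cycle by

$$c_i=r_0^{\mathrm T}A^ir_0/r_0^{\mathrm T}r_0.\tag{9}$$

Since $\tilde L_k\ge c_2/c_1\ge c_1$, rule (8) satisfies $\beta_m\le2/c_1$. For full-memory AM, this inequality is enough.

**Theorem 1.** *Apply Type-I or Type-II AM with periodic restart to (1). If $0<\beta_m\le2/c_1$ in every cycle, then from every starting point*

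$$\limsup_{j\to\infty}\|z_j-x^*\|^{1/j}\le(1-1/\kappa)^{m-1}<1.$$

The proof is in Appendix B.1. The theorem also covers the rule of [16], which takes twice the reciprocal of the largest estimate.

Min-AM behaves differently. In dimension $m+1$, its dynamics can be computed exactly.

**Lemma 2.** *Let $A\in\mathbb R^{n\times n}$ be SPD and tridiagonal with nonzero off-diagonal entries, and let $G=A^{-1}$. Run Min-AM with periodic restart from a point whose residual is a nonzero multiple of $e_1$. Then the residual at $z_1$ is a multiple of $e_n$. If $\beta$ and $\beta'$ are the values of $\beta_m$ in the first two cycles, then $z_2-x^*=\Lambda(z_0-x^*)$, where*

$$\Lambda=\frac{G_{1n}^2}{G_{11}G_{nn}}\Big(1-\frac{\beta}{G_{nn}}\Big)\Big(1-\frac{\beta'}{G_{11}}\Big).\tag{10}$$

The proof is in Appendix A. The residuals $r_0,\dots,r_k$ lie in $\mathcal K_{k+1}(A,r_0)$, so their inner products involve only the moments $c_1,\dots,c_{2k}$. We call a rule *lagged* if it omits the last of these, that is, if

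$$\beta_k=\Phi_k(c_1,\dots,c_{2k-1}),\qquad 2\le k\le m,$$

for some positive functions $\Phi_k$. No continuity or boundedness is assumed. Every positive function of the eigenvalues of $T_{k-1}$, including (8), is a lagged rule. So is every positive function of the ordinary Ritz values on $\mathcal K_k(A,r_0)$.

**Theorem 2.** *For every $m\ge2$, every lagged rule and every $M>1$, there are a problem (1) in dimension $m+1$ and a point $z_0\ne x^*$ such that Min-AM with periodic restart satisfies*

$$z_{2j}-x^*=\Lambda^j(z_0-x^*)\quad\text{for all }j,\qquad |\Lambda|\ge M.$$

*The same holds with the safeguards if $\tau$ is small enough and $\eta$ is large enough. The point $z_0$ can be taken arbitrarily close to $x^*$.*

The proof is in Appendix B.2. The dimension is the least possible, because one full cycle solves the problem when $d\le m$.

**Remark 1.** *Step (2c) is an exact line search from the Type-I iterate $x_k^{(2)}$. Hence, from the same point and with the same $\beta_m$, a cycle of Min-AM never ends with a larger objective value than a cycle of Type-I AM. Yet Theorems 1 and 2 show that this step turns a method that always converges into one that can diverge.*

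### 3.2 The critical condition number

For Min-AM with rule (8) and periodic restart, define

$$\varrho(m,\kappa)=\sup\ \limsup_{j\to\infty}\|z_j-x^*\|^{1/j}.$$

The supremum is over all dimensions, all problems (1) with condition number at most $\kappa$, and all starting points.

**Theorem 3.** *Apply Min-AM with rule (8) and periodic restart to (1). Then*

$$\|z_{j+1}-x^*\|_A\le\frac{2\kappa-1}{(m-1)^2}\|z_j-x^*\|_A,\tag{11}$$

$$\|z_{j+2}-x^*\|_A\le\frac{4\kappa}{(m-1)^2}\|z_j-x^*\|_A.\tag{12}$$

*In particular, $\varrho(m,\kappa)<1$ if $\kappa\le(m-1)^2/2$. If $\kappa\ge81m^2$, then*

$$1\le\frac{\sqrt\kappa}{9m}<\varrho(m,\kappa)\le\frac{2\sqrt\kappa}{m-1}.\tag{13}$$

The proof is in Appendices C.1 and C.2. The bounds (11) and (12) have the same order because a cycle that overshoots exposes a large eigenvalue to the next cycle.

**Remark 2.** *A restart length of order $\sqrt\kappa$ is what restarted CG needs to reach its accelerated rate. Under rule (8), Min-AM needs this length to guarantee convergence at all. The lower bound also holds if the estimates are frozen after some iteration of each cycle, as in [15, Appendix F.2].*

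The divergence does not depend on an exceptional matrix or starting point.

**Theorem 4.** *Run Min-AM with rule (8) and all three tests (4), where $\beta_{\rm in}\in[1/54,2]$, $\tau\le10^{-9}m^{-2}$ and $\eta\ge110$.*

*(i) For every $d\ge m+1$, the method diverges on a nonempty open set of pairs $(A,z_0-x^*)$ with $A$ SPD of condition number at most $81m^2$.*

*(ii) For every $\delta>0$, there is an SPD matrix $A$ of condition number at most $81m^2$ such that the method diverges with probability at least $1-\delta$ when $z_0-x^*$ is standard Gaussian.*

The proof is in Appendix C.3.

### 3.3 The sharp bound on the mixing parameter

By Theorem 2, a rule built from the moments of the cycle must use the newest one. This costs no extra gradient: the quantity

$$\sigma_k=-\frac{p_k^{\mathrm T}q_k}{q_k^{\mathrm T}q_k}\tag{14}$$

is available before $\beta_k$ is needed. It is the short Barzilai–Borwein step [2], also used to scale L-BFGS [9], evaluated on the modified pair. Since $p_k\in\mathcal K_k(A,r_0)$, we have $\sigma_k\ge1/\tilde L_k\ge1/L$.

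**Theorem 5.** *(i) Apply Min-AM to (1). If $k\ge1$, $p_k\neq 0$ and $0<\beta_k\le\sigma_k$, then*

$$\|x_{k+1}-x^*\|\le\rho_k\|x_0-x^*\|,\qquad \rho_k:=\exp\Big(-\frac{k^2}{2\kappa(1+2\ln\kappa)+2k\sqrt\kappa}\Big).\tag{15}$$

*(ii) For every $m\ge2$ and $1<c\le C$, there are a problem (1) in dimension $m+1$ and a starting point from which Min-AM with periodic restart diverges whenever $c/\tilde L_m\le\beta_m\le C/\tilde L_m$ in every cycle. There is also such a problem for the rule $\beta_m=2/(\tilde\mu_m+\tilde L_m)$.*

*Consequently, for $c>0$ and periodic restart, the rule $\beta_k=c/\tilde L_k$ converges on all problems (1) from all starting points if and only if $c\le1$.*

The proof is in Appendix D.1.

**Remark 3.** *The threshold is 1, although the threshold with the true eigenvalue $L$ is at least 2. The contraction in (15) is in the Euclidean norm. For $\kappa\ge2$, the Chebyshev factor of degree $k$ is $\exp(-\Theta(k^2/(\kappa+k\sqrt\kappa)))$. The exponent in (15) matches it up to a factor $O(\log\kappa)$ for all $k$, and up to a constant for $k\ge\sqrt\kappa\ln\kappa$.*

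### 3.4 General nonlinear optimization

Rule (14) can replace the assumption on $\beta_k$ in [15, Theorem 2]. We omit the residual test at $k=1$, since otherwise a cycle could consist of one gradient step of arbitrary length.

**Theorem 6.** *Let $f$ be twice continuously differentiable near $x^*$, with $\nabla f(x^*)=0$ and $0\prec\mu I\preceq\nabla^2f(x^*)\preceq LI$. Fix any $m\ge2$, $\tau\in(0,1)$, $\eta>0$ and $\beta_{\rm in}>0$. Run Min-AM with $\beta_0=\beta_{\rm in}$ and $\beta_k=\sigma_k$ for $k\ge1$, applying the last test in (4) only for $k\ge2$.*

*For every $\varepsilon>0$ there is $\delta>0$ such that each cycle with $0<\|x_0-x^*\|\le\delta$ is well defined and satisfies*

$$\|x_{k+1}-x^*\|\le(\rho_k+\varepsilon)\|x_0-x^*\|$$

*at each of its iterations $k\ge1$. In particular, the method is locally linearly convergent.*

The proof is in Appendix D.2.

## 4 An example

The smallest case can be checked by hand. Let $m=2$, $b=0$, and

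$$A=\begin{pmatrix}1&-1&0\\-1&2&-4\\0&-4&24\end{pmatrix},\qquad z_0=(8,6,1)^{\mathrm T}.$$

Then $r_0=-2e_1$, $G_{11}=4$, $G_{13}=1/2$ and $G_{33}=1/8$.

**The first cycle.** We have $f(z_0)=8$, $y_2=(4,4,1)^{\mathrm T}$, $g_2=-8e_3$ and $u_2=-8y_2$. Rule (8) gives $\beta_2=1/2$. Type-I AM moves to $(4,4,-3)^{\mathrm T}$, where $f=164$, and goes on to converge by Theorem 1. Min-AM moves to the better point $-3y_2$, where $f=36$, and goes on to diverge.

**The long-term behaviour.** Formula (10) gives the following multipliers for Min-AM.

| Rule | $\beta$ | $\beta'$ | $\Lambda$ |
|---|---|---|---|
| (8) | $1/2$ | $3/74$ | $-879/592\approx-1.48$ |
| (14) | $1/17$ | $12/25$ | $99/425\approx0.23$ |

With rule (8) and $\beta_{\rm in}=1$, neither safeguard is ever triggered if $\tau\le10^{-3}$ and $\eta\ge24$.

## 5 Conclusion

The equivalence between Min-AM and full-memory Type-I AM within a cycle does not preserve convergence across restarts. On strongly convex quadratics, the published adaptive rule is safe for the full-memory method at every restart length $m\ge2$. For Min-AM it is safe only when $m$ is at least of order $\sqrt\kappa$. Using the newest gradient and keeping $\beta_k\le\sigma_k$ restores convergence at every restart length, with no additional stored vector.

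## A Details of one cycle

We use the following standard properties of CG [8]. The $g_j$ are mutually orthogonal, the $u_j$ are mutually $A$-orthogonal, and $g_k\perp\mathcal K_k(A,r_0)=\operatorname{span}\{u_0,\dots,u_{k-1}\}$. The iterate $y_k$ minimizes $f$ over $x_0+\mathcal K_k(A,r_0)$. With $E_j:=\|y_j-x^*\|_A^2$,

$$E_j-E_{j+1}=\alpha_j\|g_j\|^2=\alpha_j^2\|u_j\|_A^2,\qquad \|u_j\|_A\le\|g_j\|_A,\qquad \alpha_j\ge1/L.\tag{16}$$

*Proof of Lemma 1.* The identity $q_k=-Ap_k$ follows from (3) and $\Delta r_k=-A\Delta x_k$. Suppose that $x_k=y_{k-1}+\beta_{k-1}u_{k-1}$ and $p_k=\beta_{k-1}u_{k-1}$, as is true for $k=1$, and let $p_k\ne0$.

Step (2a) minimizes $f$ on the line $y_{k-1}+\operatorname{span}\{u_{k-1}\}$, so it returns $y_k$ and $g_k$. Step (2c) removes from $\beta_kg_k$ its $A$-orthogonal projection onto $u_{k-1}$, which leaves $\beta_ku_k$. This is (6). Finally, $\Delta x_k\in\beta_ku_k+\operatorname{span}\{u_{k-1}\}$, and (3) removes the second component. Hence $p_{k+1}=\beta_ku_k$. ∎

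*Proof of Lemma 2.* By scaling, assume $r_0=e_1$. Then $\mathcal K_k(A,r_0)=\operatorname{span}\{e_1,\dots,e_k\}$, so $g_m$ is a multiple of $e_n$. The last coordinate of $y_m-x_0=G(e_1-g_m)$ vanishes, which gives

$$g_m=(G_{1n}/G_{nn})\,e_n.$$

This is nonzero, since $G_{1n}\det A$ is, up to sign, the product of the subdiagonal entries. CG terminates at step $n$, so (16) gives $\alpha_m\|g_m\|^2=E_m=g_m^{\mathrm T}Gg_m$. Thus $\alpha_m=G_{nn}$ and $Au_m=g_m/G_{nn}$. By (6), the residual at $z_1$ is

$$\Big(1-\frac{\beta}{G_{nn}}\Big)\frac{G_{1n}}{G_{nn}}\,e_n.$$

With the coordinates reversed, the same argument shows that a cycle maps the residual $e_n$ to $(1-\beta'/G_{11})(G_{1n}/G_{11})e_1$. Composing the two maps gives (10). ∎

Lemma 2 also applies when $r_0$ has nonzero components in exactly $n$ eigenspaces of a general SPD matrix. It suffices to pass to the Lanczos basis of the invariant subspace $\mathcal K_n(A,r_0)$.

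## B Details of the comparison with full memory

### B.1 Proof of Theorem 1

Assume that the method never reaches $x^*$. Use an orthonormal eigenbasis with eigenvalues $\lambda_1\le\dots\le\lambda_d$. Let $\xi_i$ and $\xi_i^+$ be the coordinates of the residual before and after a cycle, and set $S_i^2=\sum_{l<i}\xi_l^2$. Then

$$\xi_i^+=(1-\beta_m\lambda_i)R(\lambda_i)\xi_i.$$

Here $R(\lambda)=\prod_{l=1}^m(1-\lambda/\theta_l)$ is the orthogonal polynomial of degree $m$ for the weights $w_i=\lambda_i^\nu\xi_i^2$, with $\nu=0$ for Type I and $\nu=1$ for Type II. Its zeros satisfy $\mu\le\theta_1<\dots<\theta_m\le L$.

We first bound $R(\lambda_i)\xi_i$. If $\lambda_i\le\theta_1$, then $0\le R(\lambda_i)\le(1-1/\kappa)^m$. If $\lambda_i>\theta_1$, put $Q(\lambda)=R(\lambda)/(1-\lambda/\theta_1)$, so that $|Q|\le\kappa^{m-1}$ on $[\mu,L]$. Orthogonality of $R$ and $Q$ reads

$$\sum_lw_l(\lambda_l/\theta_1-1)Q(\lambda_l)^2=0.$$

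Every negative term has $l<i$ and is at least $-\kappa^{2m-2}w_l$. Therefore

$$w_i(\lambda_i/\theta_1-1)Q(\lambda_i)^2\le\kappa^{2m-2}\lambda_i^\nu S_i^2.$$

Multiplying by $\lambda_i/\theta_1-1\le\kappa$ gives $R(\lambda_i)^2\xi_i^2\le\kappa^{2m-1}S_i^2$. In both cases,

$$|R(\lambda_i)\xi_i|\le(1-1/\kappa)^m|\xi_i|+\kappa^mS_i.\tag{17}$$

We next treat the mixing factor, whose modulus is always at most $2\kappa$. If $\beta_m\lambda_i\le2+1/\kappa$, its modulus is at most $1+1/\kappa$. Otherwise $\lambda_i/c_1-1>1/(2\kappa)$. In the identity $\sum_l\xi_l^2(\lambda_l/c_1-1)=0$, every negative term then has $l<i$ and is at least $-\xi_l^2$. Hence $\xi_i^2\le2\kappa S_i^2$.

Combining either case with (17), and using $(1+1/\kappa)(1-1/\kappa)\le1$, we obtain

$$|\xi_i^+|\le\vartheta|\xi_i|+2\kappa\big(\sqrt{2\kappa}+\kappa^m\big)S_i,\qquad \vartheta=(1-1/\kappa)^{m-1}.$$

Since $S_1=0$, induction on $i$ shows that the $i$-th coordinate after $j$ cycles is $O(j^{i-1}\vartheta^j)$. ∎

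### B.2 Proof of Theorem 2

Let $B=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{n\times n}$. Its inverse has corner entries $(B^{-1})_{11}=(B^{-1})_{nn}=h:=n/(n+1)$ and $(B^{-1})_{1n}=h/n$. For $a,a'>0$, set

$$A=DBD,\qquad D=\operatorname{diag}(\sqrt a,1,\dots,1,\sqrt{a'}).$$

The moment $e_1^{\mathrm T}A^ie_1$ is a sum over closed walks of length $i$ from vertex $1$ on the path $1,\dots,n$, with loops allowed. If $i\le2m-1$, no such walk visits $n$. Hence, in a cycle whose initial residual is a multiple of $e_1$, a lagged rule returns a value $\beta_m=\beta(a)>0$ that does not depend on $a'$. By symmetry, in a cycle starting from a multiple of $e_n$ it returns a value $\beta'(a')$ that does not depend on $a$.

By Lemma 2, every pair of cycles multiplies the error by

$$\Lambda=\frac1{n^2}\Big(1-\frac{\beta(a)\,a'}h\Big)\Big(1-\frac{\beta'(a')\,a}h\Big).$$

Choose $a'$ so large that $|1-\beta(a)a'/h|\ge2Mn^2$ for both $a=1$ and $a=3$. Since $\max\{|1-x|,|1-3x|\}\ge1/2$ for all real $x$, one of these two values of $a$ gives $|\Lambda|\ge M$.

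Along this orbit, the cycles repeat up to scaling and the mixing parameters take finitely many values. So do the ratios $\|r_k\|/\|r_0\|$ and $|p_k^{\mathrm T}q_k|/|p_1^{\mathrm T}q_1|$ for $1\le k\le m$. The latter are positive by Lemma 1. Thus the safeguards are never triggered for small $\tau$ and large $\eta$. All of this is unchanged when $z_0-x^*$ is scaled. ∎

## C Details of the critical condition number

### C.1 Proof of the upper bounds in Theorem 3

A small eigenvalue estimate makes the mixing step long, but it also forces CG to make progress.

**Lemma 3.** *If $k\ge1$ and $g_{k-1}\ne0$, then $\sqrt{E_k}\le\dfrac{\tilde L_k}{\mu k^2}\sqrt{E_0}$.*

*Proof.* Let $A_k$ be the orthogonal compression of $A$ to $\mathcal K_k(A,r_0)$. Since $v^{\mathrm T}Av/\|v\|^2\le\|Av\|^2/v^{\mathrm T}Av$, its spectrum lies in $[\mu,\tilde L_k]$. With the Chebyshev polynomial $C_k$, define

$$\pi(\lambda)=\frac{\tilde L_k}{2k^2\lambda}\Big(1-C_k\big(1-2\lambda/\tilde L_k\big)\Big).$$

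This polynomial has degree $k-1$ and satisfies $\pi(0)=1$ and $0\le\lambda\pi(\lambda)\le\tilde L_k/k^2$ on $[0,\tilde L_k]$. Its degree gives $\pi(A)r_0=\pi(A_k)r_0$. By the optimality of CG,

$$E_k\le\frac{\|\pi(A_k)r_0\|^2}{\mu}\le\frac{\tilde L_k^2}{\mu k^4}\,r_0^{\mathrm T}A_k^{-2}r_0\le\frac{\tilde L_k^2}{\mu^2k^4}\,r_0^{\mathrm T}A_k^{-1}r_0.$$

Finally, $r_0^{\mathrm T}A_k^{-1}r_0=E_0-E_k\le E_0$. ∎

**One cycle.** We may assume $g_m\ne0$. Write $\tilde L=\tilde L_{m-1}$ and $t=\beta_m/\alpha_m$. The decomposition

$$x^*-x_{m+1}=(x^*-y_{m+1})+(1-t)\alpha_mu_m$$

is $A$-orthogonal, so

$$\|x_{m+1}-x^*\|_A^2=E_{m+1}+(1-t)^2(E_m-E_{m+1})\le\max\{1,t-1\}^2E_m.$$

Lemma 3 with $k=m-1$ now gives

$$\frac{\|x_{m+1}-x^*\|_A}{\|x_0-x^*\|_A}\le\max\{1,t-1\}\cdot\min\Big\{1,\frac{\tilde L}{\mu(m-1)^2}\Big\}.\tag{18}$$

By (16), $t\le\beta_mL\le2L/\tilde L$, so $\max\{1,t-1\}\le2L/\tilde L-1$. Since $\tilde L\ge\mu$, (11) follows.

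**Two cycles.** If $t\le2$, the first cycle does not increase the error, and (12) follows from (11). Let $t>2$ and $\gamma=\gamma_{m+1}$. The next cycle starts from the residual $r'=(1-t)g_m+tg_{m+1}$. Since $\alpha_mAu_m=g_m-g_{m+1}$, the Cauchy–Schwarz inequality gives

$$\|r'\|_A^2\ge\frac{(r'^{\mathrm T}Au_m)^2}{\|u_m\|_A^2}=\frac{\|g_m\|^2}{\alpha_m}(t-1+t\gamma)^2\ge\frac{\|g_m\|^2}{\alpha_m}\big((t-1)^2+t^2\gamma\big)=\frac{\|r'\|^2}{\alpha_m}.$$

The last inequality uses $2t(t-1)\ge t^2$. Thus the estimate $\tilde L'$ of the next cycle is at least $1/\alpha_m=t/\beta_m$. By (18), that cycle multiplies the error by at most $2L/\tilde L'\le2L\beta_m/t$. The two cycles together multiply it by at most

$$\frac{t\tilde L}{\mu(m-1)^2}\cdot\frac{2L\beta_m}{t}\le\frac{4\kappa}{(m-1)^2}.$$

This proves (12) and the upper bound in (13). ∎

### C.2 Proof of the lower bound in Theorem 3

Let $\ell=2m+1$ and $h=2\kappa/(3m^2)-5\ge49$. Define the tridiagonal matrix $A\in\mathbb R^{n\times n}$ by

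$$v^{\mathrm T}Av=\frac{v_1^2}{m}+\sum_{i=1}^{m-1}(v_{i+1}-v_i)^2+\frac{(\sqrt{h\ell}\,v_n-v_m)^2}{\ell}.\tag{19}$$

The matrix of a form $\sum_i(w_i-w_{i-1})^2/\ell_i$ with $w_0=0$ has inverse entries $\ell_1+\dots+\ell_{\min\{i,j\}}$. Applying this with $w_n=\sqrt{h\ell}\,v_n$ and $w_i=v_i$ otherwise gives

$$G_{ii}=m+i-1\ \ (i\le m),\qquad G_{1n}=\frac m{\sqrt{h\ell}},\qquad G_{nn}=\frac{4m}{h\ell}\le\frac2h.\tag{20}$$

In particular, $G_{1n}^2/(G_{11}G_{nn})=1/4$.

Let $A^\circ$ be the matrix of (19) without its last term. Then $0\preceq A^\circ\preceq4I$, so $\lambda_{\max}(A)\le4+h+1/\ell<h+5$. Also $1/\lambda_{\min}(A)\le\operatorname{tr}G\le3m^2/2$. The condition number of $A$ is therefore less than $\kappa$.

Start from the residual $e_1$. On $\mathcal K_{m-1}(A,e_1)=\operatorname{span}\{e_1,\dots,e_{m-1}\}$ we have $Av=A^\circ v$. Hence $\tilde L_{m-1}\le4$ and $\beta\ge1/4$. In the next cycle $c_1=A_{nn}=h$, so $\beta'\le2/h$. These two values then alternate, and (10) gives

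$$|\Lambda|\ge\frac14\Big(\frac h8-1\Big)\Big(1-\frac1h\Big)\ge\frac{h-9}{32}>\frac{h+5}{54}=\frac{\kappa}{81m^2}.\tag{21}$$

Since $\varrho(m,\kappa)\ge|\Lambda|^{1/2}$, the proof is complete. The bounds on $\beta$ and $\beta'$ hold for estimates of any order from $1$ to $m-1$, which justifies Remark 2. ∎

### C.3 Proof of Theorem 4

Let $A_*$ be the matrix (19) with $h=49$. Its condition number is less than $81m^2$, its norm is less than $54$, and $|\Lambda|\ge5/4$ by (21).

**The safeguards on the base orbit.** Let $1\le j\le m-1$, and write $(x)_+=\max\{x,0\}$. Direct substitution in (19) shows the following.

- The vector with $v_i=m(j+1-i)_+/(m+j)$ satisfies $A_*v=e_1-\frac m{m+j}e_{j+1}$.
- The vector with $v_i=(i-n+j)_+/\sqrt{h\ell}$ for $i\le m$ and $v_n=(j-1+\ell)/(h\ell)$ satisfies $A_*v=e_n-e_{n-j}/\sqrt{h\ell}$.

By the Galerkin condition, these are the corrections $y_j-x_0$ for $r_0=e_1$ and $r_0=e_n$. So in every cycle and for $0\le j<m$, the vector $g_j$ is a multiple of a coordinate vector, and

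$$\|r_0\|^2/(h\ell)\le\|g_j\|^2\le\|r_0\|^2.$$

All mixing parameters lie in $[1/54,2]$, because $\|A_*\|<54$ and $c_1\ge1$. By (6) and (16), for $1\le k\le m$,

$$\|r_k\|=\|g_{k-1}-\beta_{k-1}A_*u_{k-1}\|\le109\|r_0\|.$$

By (16) and (20), $\alpha_j\|g_j\|^2\le g_j^{\mathrm T}Gg_j\le2m\|g_j\|^2$. Hence $\|u_j\|_{A_*}^2\ge\|r_0\|^2/(2mh\ell)$, while $\|u_0\|_{A_*}^2\le h\|r_0\|^2$. With $\ell\le5m/2$, Lemma 1 gives

$$\frac{|p_k^{\mathrm T}q_k|}{|p_1^{\mathrm T}q_1|}\ge\frac1{108^2\cdot49^2\cdot5m^2}>\frac{7\cdot10^{-9}}{m^2}.$$

Both safeguards hold with a margin. By continuity, they also hold on any orbit whose matrix and restart directions stay close enough to these.

**Proof of (i).** Let $\lambda_1^*<\dots<\lambda_n^*$ be the eigenvalues of $A_*$, and let $\xi^*$ be the coordinate vector of $e_1$ in its eigenbasis. All $\xi_i^*$ are nonzero.

By (5) and (6), a cycle multiplies the residual by a polynomial in the matrix, whose coefficients are determined by the CG coefficients and $\beta_m$. Let $\phi$ be this polynomial for the first cycle of the base orbit. Since $\phi(A_*)e_1\perp e_1$, we have $\sum_i\phi(\lambda_i^*)(\xi_i^*)^2=0$. Thus $\phi$ has a zero $\theta\in[\lambda_1^*,\lambda_n^*]$. Set $\lambda_i^*=\theta$ for $n<i\le d$.

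Now consider $A=\operatorname{diag}(\lambda)$ and a residual $r=(\xi,\chi)\in\mathbb R^n\times\mathbb R^{d-n}$, with $(\lambda,\xi,\chi)$ near $(\lambda^*,\xi^*,0)$. Two full cycles map $r$ to $\psi(A)r$, where $\psi$ is the product of the two cycle polynomials. The coefficients of $\psi$ are unchanged when $r$ is scaled. They are locally Lipschitz in $(\lambda,r)$, because the CG denominators are nonzero and the estimates (7) are eigenvalues of a symmetric definite pencil.

At the base point, $\psi(\lambda_i^*)=\Lambda$ for $i\le n$ and $\psi(\theta)=0$. Define

$$F(r)=\psi(A)r/\psi(\lambda_1)=:(\xi^+,\chi^+).$$

By the observation after the proof of Lemma 2, $F(\xi,0)=(\xi,0)$ for all nearby $\lambda$ and $\xi$. Hence there are a neighbourhood of the base point and a constant $C$ such that, on this neighbourhood,

$$|\psi(\lambda_1)|\ge6/5,\qquad\|\chi^+\|\le\|\chi\|/2,\qquad\|\xi^+-\xi\|\le C\|\chi\|.$$

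Under iteration of $F$, the component $\chi$ shrinks and $\xi$ moves by at most $2C\|\chi\|$ in total. An orbit that starts close enough therefore stays as close as we wish to the base point, and no safeguard is triggered. The true residual after $2j$ cycles is $F^j(r)$ times a scalar of modulus at least $(6/5)^j$, so the method diverges.

Finally, $\theta\notin\{\lambda_1^*,\dots,\lambda_n^*\}$, because $\Lambda\ne0$. These $n$ eigenvalues are thus simple, and their eigenvectors vary continuously with the matrix. After an orthogonal change of basis, every pair $(A,r)$ near the base pair has the form just treated. Its condition number remains below $81m^2$.

**Proof of (ii).** By the case $d=n$ and scale invariance, the method diverges for $A_*$ on an open cone of initial errors. Choosing the signs of the eigenvectors suitably, we find positive integers $k_1,\dots,k_n$ such that this cone contains the point with eigencoordinates $(\sqrt{k_1},\dots,\sqrt{k_n})$.

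Let $A$ have the eigenvalue $\lambda_i^*$ with multiplicity $Nk_i$ for $1\le i\le n$. The errors stay in the span of the $n$ spectral projections of $z_0-x^*$. On this span, the run is orthogonally equivalent to a run for $A_*$ whose initial eigencoordinates are the norms of these projections. For a standard Gaussian error, these norms divided by $\sqrt N$ converge in probability to $\sqrt{k_i}$. Taking $N$ large proves the claim. ∎

## D Details of the safe mixing parameter

### D.1 Proof of Theorem 5

**Proof of (i).** Assume $x_{k+1}\ne x^*$, so that $g_k\neq0$. Let $s_j=x^*-y_j$ and $\omega_j=\|u_j\|^2/\|g_j\|^2$. Orthogonality in (5) gives

$$\omega_0=1,\qquad\omega_j=1+\gamma_j\omega_{j-1},\qquad u_j^{\mathrm T}u_i=\omega_j\|g_i\|^2\quad(i\ge j).$$

Since $s_l=\sum_{i\ge l}\alpha_iu_i$ and $E_l=\sum_{i\ge l}\alpha_i\|g_i\|^2$, it follows that

$$u_j^{\mathrm T}s_l=\omega_jE_l\qquad(l\ge j).\tag{22}$$

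This yields the identity of Hestenes and Stiefel, and by (16) a lower bound on the decrease:

$$\|s_j\|^2-\|s_{j+1}\|^2=\alpha_j\omega_j(E_j+E_{j+1})\ge\frac{\omega_j}{\kappa}\|s_j\|^2.\tag{23}$$

We show that the decrease in the last CG step pays for the mixing step. Write $\alpha=\alpha_{k-1}$, $\omega=\omega_{k-1}$ and $\gamma=\gamma_k$. Lemma 1 and $\alpha Au_{k-1}=g_{k-1}-g_k$ give $\sigma_k=\alpha/(1+\gamma)$. Moreover,

$$\|u_k\|^2=\gamma\|g_{k-1}\|^2+\gamma^2\|u_{k-1}\|^2\le\gamma(1+\gamma)\|u_{k-1}\|^2.$$

As $\beta_k\le\sigma_k$, we obtain

$$\beta_k^2\|u_k\|^2\le\alpha(\alpha-\sigma_k)\|u_{k-1}\|^2=(\alpha-\sigma_k)\,\omega\,(E_{k-1}-E_k).$$

By (22), $u_k^{\mathrm T}s_k\ge0$. Using (6) and the equality in (23),

$$\|x_{k+1}-x^*\|^2\le\|s_k\|^2+\beta_k^2\|u_k\|^2\le\|s_{k-1}\|^2-\sigma_k\omega E_{k-1}\le\Big(1-\frac{\omega}\kappa\Big)\|s_{k-1}\|^2.\tag{24}$$

Set $X=\ln(\|s_0\|^2/\|x_{k+1}-x^*\|^2)$. Then (23) and (24) imply

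$$\sum_{j<k}\omega_j\le\kappa X,\qquad\ln\frac{\|s_0\|^2}{\|s_{k-1}\|^2}\le X.$$

To bound $\sum_{j<k}\omega_j$ from below, put $M_j=\|g_j\|^2/\omega_j$. For $j\ge1$,

$$M_j/M_{j-1}=1-1/\omega_j\le\exp(-1/\omega_j).$$

We have $M_0\le L^2\|s_0\|^2$. The Cauchy–Schwarz inequality in (22) with $l=j$ gives $M_j\ge E_j^2/\|s_j\|^2\ge\mu^2\|s_j\|^2$. With $K=1+2\ln\kappa$, it follows that

$$\sum_{j<k}\frac1{\omega_j}\le1+\ln\frac{M_0}{M_{k-1}}\le K+X.$$

Hence

$$k^2\le\Big(\sum_{j<k}\omega_j\Big)\Big(\sum_{j<k}\frac1{\omega_j}\Big)\le\kappa X(K+X).$$

If $X\le k/\sqrt\kappa$, this gives $X\ge k^2/(\kappa K+k\sqrt\kappa)$. If $X>k/\sqrt\kappa$, the same bound holds trivially. This is (15).

**Proof of (ii).** For $W\ge1$, let $B\in\mathbb R^{m\times m}$ be the matrix of the form $v_1^2/W+\sum_{i<m}(v_{i+1}-v_i)^2$. Then $B\preceq4I$, $(B^{-1})_{11}=(B^{-1})_{1m}=W$ and $(B^{-1})_{mm}=W+m-1$. For $h>W+m-1$, the matrix

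$$A=\begin{pmatrix}B&-e_m\\-e_m^{\mathrm T}&h\end{pmatrix}$$

is SPD and tridiagonal, with

$$G_{nn}=\frac1{h-W-m+1},\qquad G_{1n}=WG_{nn},\qquad G_{11}=W+W^2G_{nn}.$$

For $v\in\mathcal K_m(A,e_1)$, identified with $\mathbb R^m$,

$$\|Av\|^2=\|Bv\|^2+v_m^2\le\big(4+(B^{-1})_{mm}\big)\,v^{\mathrm T}Bv.$$

In cycles starting from a multiple of $e_1$, we thus have $\tilde L_m\le W+m+3$ and $\beta\ge\underline\beta:=c/(W+m+3)$. Since $c>1$, we can fix $W$ with $W\underline\beta>1$. In the other cycles, $\tilde L_m\ge h$ and $\beta'\le C/h$. For large $h$, Lemma 2 shows that every pair of cycles has

$$|\Lambda|\ge\frac{W^2}{G_{11}}\big(\underline\beta-G_{nn}\big)\Big(1-\frac{C}{hG_{11}}\Big).$$

The right-hand side tends to $W\underline\beta>1$ as $h\to\infty$, so the method diverges for large $h$.

For the rule $2/(\tilde\mu_m+\tilde L_m)$, taking $v=e_1$ in (7) gives $\tilde\mu_m\le4$ in the first type of cycle. The same argument applies with $\underline\beta=2/(W+m+7)$ and $C=2$. ∎

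### D.2 Proof of Theorem 6

Take $x^*=0$ and $A=\nabla^2f(0)$. Suppose that the claim fails for some $\varepsilon$. Then there are starting points $x_0^i$ with $\delta_i=\|x_0^i\|\to0$, and a fixed $k\in\{1,\dots,m\}$, with the following property. The cycle from $x_0^i$ passes its tests at iterations $1,\dots,k$, but iteration $k$ is undefined or violates the stated bound.

Let $f_i(x)=f(\delta_ix)/\delta_i^2$. Running the method on $f_i$ from $x_0^i/\delta_i$ divides all iterates by $\delta_i$. It changes neither the mixing parameters nor the outcomes of the tests. Moreover, $\nabla f_i(x)\to Ax$ uniformly on bounded sets. Pass to a subsequence along which $x_0^i/\delta_i\to v$, where $\|v\|=1$.

We compare these runs with the run on $\frac12x^{\mathrm T}Ax$ from $v$. The quantities $x_1,p_1,q_1$ converge to those of the quadratic run, for which

$$p_1^{\mathrm T}q_1=-\beta_{\rm in}^2\,v^{\mathrm T}A^3v<0.$$

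Suppose that $x_j,p_j,q_j$ converge to their quadratic counterparts for some $j\le k$. The second test in (4) passes to the limit and gives $p_j^{\mathrm T}q_j\ne0$ there. By Lemma 1, the limit has $q_j=-Ap_j\ne0$ and $\sigma_j>0$. Formulas (2), (3) and (14) are continuous at such a point. Hence iteration $j$ is defined for large $i$, and $x_{j+1},p_{j+1},q_{j+1}$ converge as well.

At $j=k$, Theorem 5(i) gives $\lim_i\|x_{k+1}^i\|/\delta_i\le\rho_k$, a contradiction.

Every cycle carries out iteration $1$, and $\rho_k\le\rho_1<1$. Taking $\varepsilon<1-\rho_1$ shows that the restart points converge linearly. A cycle has at most $m+1$ steps and $\|x_1\|=O(\|x_0\|)$, so the whole sequence converges R-linearly. ∎

## E Limitations

The examples contradict no theorem of [15]. They show that its convergence theorem cannot be extended to its adaptive rule. They assume exact arithmetic and periodic restart or loose safeguards.

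Theorem 2 does not cover rules that carry spectral estimates from one cycle to the next, or that depend on the size of $r_0$. Divergence can also be avoided by changing the method: one may restart from $x_m^{(1)}$ or, by Theorem 1, from $x_m^{(2)}$.

Theorem 3 is sharp in order only. We do not know whether the logarithm in (15) is necessary, and Theorem 6 gives no explicit radius of convergence.
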